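\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Least manipulable efficient rationing of indivisible goods\\ in a general network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents in a capacitated, possibly non-bipartite network exchange indivisible units with their neighbors and have single-peaked preferences over the number exchanged. They may misreport their peaks and hide, but not invent, links or capacity. We consider efficient mechanisms that use only the reported network and peaks, and never exceed a reported peak. No such mechanism is strategyproof. We show that one of them is least manipulable at every problem simultaneously. Measuring an agent's gain in expected additional units up to her true peak, it minimizes the sum of the $k$ largest gains for every $k$, and no gain exceeds $1/3$. At any problem where some efficient mechanism resists individual misreports of peaks, this mechanism is weakly group strategyproof in peaks and links jointly, and it Lorenz dominates all efficient mechanisms that resist those misreports. This happens in every network whenever all peaks are even. We also give an efficient, link strategyproof mechanism for public peaks that are each equal to one or even.
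\end{abstract}

\section{Introduction}

Many markets without money allow trade only between certain pairs of participants. Examples include kidney exchange, the sharing of workloads and the formation of partnerships. A planner would like the outcome to be efficient and fair, and would like participants to say truthfully how much they want and with whom they can trade.

These goals are compatible in three classical settings. For a single resource they are met by the uniform rule of Sprumont~\cite{spr}, which Ehlers and Klaus~\cite{ek} study in a probabilistic form for indivisible units. For bipartite networks they are met by the egalitarian mechanism of Bochet et al.~\cite{bims}. Chandramouli and Sethuraman~\cite{cs11} prove that this mechanism is group strategyproof in peaks, and in links for coalitions on one side of the market. For general networks in which everyone is known to want one unit, the goals are met by the egalitarian mechanism of Roth, S\"onmez and \"Unver~\cite{rsu}, which extends the bipartite result of Bogomolnaia and Moulin~\cite{bm}.

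Our starting point is the note of Chandramouli and Sethuraman~\cite{cs20}, which proposes the common generalization: a general network, indivisible goods, and an arbitrary peak $b_i$ for each agent $i$. For links of unlimited capacity they construct a Lorenz dominant lottery over maximum $b$-matchings. They also observe that efficiency and peak strategyproofness conflict. In a triangle with unit peaks someone must be left out, and she can avoid this by asking for two units.

Links are a source of trouble too. Take a triangle $a,c,d$ and a fourth agent $h$ linked only to $a$. Let $b_a=2$ and let the other peaks be $1$. The Lorenz dominant allocation uses $ah$ and $cd$, and gives everyone one unit. If $a$ hides her link to $h$, the only efficient outcome gives her two. Thus the link strategyproofness claimed in~\cite[Theorem~2]{cs20} fails, even for a single agent.

This leaves open how much manipulation efficiency really forces, at which problems it forces none, and what the planner should do. We answer these questions for all networks, capacities and peaks. Two further lines of work are related to the answer.

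\begin{itemize}
\item \textbf{Connection to minimal manipulability}: Mechanisms can be compared by the problems at which they are manipulable~\cite{ps}, by the number of agents who can manipulate~\cite{aes,bn}, or by the size of their gains~\cite{aes2}. We borrow these criteria. In our model one lottery mechanism is optimal for the first and third, and a variant is optimal among deterministic mechanisms for the second.

\item \textbf{Connection to truthful multi-unit allocation}: Babaioff, Ezra and Feige~\cite{bef} obtain a truthful Lorenz dominant allocation of items under matroid rank valuations. Cembrano et al.~\cite{ckkm} give truthful approximations for weighted $b$-matching when each edge has one owner. In both models a chosen item benefits one agent. Here an exchange benefits both of its ends, either end can veto it, and we require exact efficiency.
\end{itemize}

\noindent\textbf{Our Contributions.}
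An agent can fall short of her peak because partners are scarce or because of a parity obstruction. Our \emph{blossom-first} mechanism gives priority to agents of the second kind and equalizes their losses. It then equalizes the amounts received by agents of the first kind. Throughout, mechanisms see only the reported network and peaks, never exceed a reported peak, and face agents who can hide links but cannot invent them. We prove the following.
\begin{enumerate}
\item At every problem and for every $k$, the blossom-first mechanism minimizes, among efficient mechanisms, the sum of the $k$ largest gains from misreporting. Gains are expected additional units up to the true peak, and none exceeds $1/3$. Wherever any efficient mechanism is peak strategyproof, ours is weakly group strategyproof in peaks and links jointly. It Lorenz dominates every efficient mechanism with equally small gains (Theorem~\ref{t:main}).
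\item A deterministic version minimizes the number of agents who can manipulate, at every problem, among deterministic efficient mechanisms (Theorem~\ref{t:det}).
\item When all peaks are even, both mechanisms are weakly group strategyproof in every network. An infinite set of permitted peaks admits an efficient, peak strategyproof mechanism if and only if it contains no odd number (Theorem~\ref{t:even}).
\item When peaks are public and each is one or even, there is an efficient, link strategyproof mechanism (Theorem~\ref{t:link}). This extends the priority mechanisms of~\cite{rsu} beyond unit demand.
\end{enumerate}
The difficulty is that priority depends on the reports. A coalition might acquire it, or take it from a rival. Lemma~\ref{l:dev} shows that doing so costs at least as many units as it can bring in.

Section~\ref{s:model} describes the efficient allocations, Section~\ref{s:rules} defines the mechanism, and Section~\ref{s:strategic} proves the theorems.

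\section*{Definitions}

There is a finite set $V$ of agents. A \emph{problem} $P=(u,b)$ specifies a positive integer peak $b_i$ for each agent and a capacity $u_{ij}\in\mathbb{Z}_{\ge0}\cup\{\infty\}$ for each unordered pair of distinct agents. The pairs of positive capacity are the links of the network $G$. A \emph{$b$-matching} is an integer vector $f$ with $0\le f\le u$ whose \emph{allocation} $x_i=\sum_jf_{ij}$ satisfies $x\le b$. Its size is the sum of $f_{ij}$ over all links. Let $\nu(P)$ be the maximum size, and let $\M(P)$ be the set of allocations of maximum $b$-matchings. We write $x(S)=\sum_{i\in S}x_i$, and $\chi_i$ for the $i$th unit vector.

Agent $i$ maximizes the expectation of a \emph{single-peaked} utility of $x_i$, one that strictly increases up to $b_i$ and strictly decreases afterwards.

\medskip\noindent\underline{\textbf{Efficiency:}}
A \emph{mechanism} $\psi$ assigns to each problem a lottery over its $b$-matchings. We write $\psi(P)$ for the expected allocation. The mechanism is \emph{efficient} if it uses only Pareto optimal $b$-matchings. These are exactly the maximum ones (Lemma~\ref{l:basic}).

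\medskip\noindent\underline{\textbf{Lorenz Dominance:}}
A vector $x$ \emph{Lorenz dominates} $y$ if, for every $k$, the $k$ smallest entries of $x$ sum to at least as much as the $k$ smallest entries of $y$.

\medskip\noindent\underline{\textbf{Strategyproofness:}}
A \emph{deviation} from $P$ by a nonempty coalition $S$ is a problem $P'=(u',b')$ with $u'\le u$ such that $b'_j=b_j$ and $u'_{jk}=u_{jk}$ for all $j,k\notin S$. It is \emph{profitable} if, for some single-peaked utilities with the true peaks, every member of $S$ strictly prefers the lottery at $P'$ to that at $P$. A mechanism is \emph{weakly group strategyproof at $P$} if there is no profitable deviation from $P$. It is \emph{peak strategyproof at $P$} if no single agent has a profitable deviation with $u'=u$, and \emph{link strategyproof at $P$} if none has one with $b'=b$.

\medskip\noindent\underline{\textbf{Gain:}}
The \emph{gain} of agent $i$ is
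\[
g_i(\psi,P)=\sup_{P'}\ \mathbb{E}\big[\min\{X'_i,b_i\}\big]-\psi_i(P),
\]
where $P'$ ranges over the deviations by $i$ alone and $X'$ is the random allocation at $P'$. Taking $P'=P$ shows that gains are nonnegative. A deviation that yields a positive gain is profitable for the utility $t\mapsto\min\{t,b_i\}-\varepsilon\max\{t-b_i,0\}$ with $\varepsilon>0$ small.

\section{Model: Indivisible goods, arbitrary capacities}
\label{s:model}

\subsection*{\underline{b-matchings and Pareto Optimality}}

We use a form of Tutte's reduction to ordinary matchings~\cite{tutte}. In each argument, infinite capacities can be replaced by a sufficiently large integer. Regard a link $ij$ as $u_{ij}$ parallel \emph{unit links}. The \emph{expansion} $H$ of $P$ has $b_i$ numbered \emph{copies} of each agent $i$. For each unit link $e$ between $i$ and $j$ it has two \emph{ports} $e_i,e_j$, called \emph{partners}. Partners are adjacent, and $e_i$ is also adjacent to every copy of $i$.

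We allow an expansion to contain additional \emph{dead} links. A dead link is built in the same way, except that at least one of its ports is joined to no copies. Everything in this section holds with or without dead links.

Call a matching of $H$ \emph{full} if it covers every port. In a full matching, two partners are either matched to each other or both matched to copies. The unit links of the second kind form a $b$-matching, and none of them is dead. Conversely, a $b$-matching with allocation $x$ comes from a full matching that covers exactly the first $x_i$ copies of each agent $i$. We say that such a matching \emph{represents} $x$. If there are $m$ pairs of partners, the size of a full matching exceeds that of its $b$-matching by $m$.

Write $\mu(H)$ for the matching number of $H$. To \emph{switch} a matching along an alternating path is to take its symmetric difference with the path.

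\begin{lemma}\label{l:basic}
We have $\mu(H)=m+\nu(P)$, and a $b$-matching is Pareto optimal if and only if it is maximum. Moreover, $\M(P)$ has the \emph{exchange property}: if $x,y$ belong to it and $x_i>y_i$, then there is $j$ with $x_j<y_j$ such that $x-\chi_i+\chi_j$ and $y+\chi_i-\chi_j$ both belong to it.
\end{lemma}

\begin{proof}
Augmenting a matching never uncovers a vertex. So the vertices covered by any full matching are covered by a full maximum matching. This proves the formula, and shows that a $b$-matching that is not maximum is Pareto dominated. A maximum one maximizes $x(V)$ and cannot be dominated.

Let $M,N$ represent $x,y$. Some copy of $i$ is covered by $M$ only, and so starts a path of $M\triangle N$. As both matchings are maximum, the path ends at a vertex covered by $N$ only. This is a copy of an agent $j$ with $x_j<y_j$. Switch both matchings along the path.
\end{proof}

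A finite nonempty set $\Y$ of integer vectors with the exchange property is the set of integer points of an integral base polytope~\cite[Chapter~4]{murota}. In particular, its members all have the same sum. We use two standard facts about such sets.
\begin{itemize}
\item[(F1)] The intersection of $\conv\Y$ with a box with integer bounds is the convex hull of the points of $\Y$ in that box~\cite{fujbook}.
\item[(F2)] The point of least Euclidean norm in $\conv\Y$ Lorenz dominates every point of $\conv\Y$~\cite{dr,fuj,tamir}.
\end{itemize}

\subsection*{\underline{Gallai--Edmonds Decomposition}}

Let $D$ be the set of vertices of $H$ missed by some maximum matching. Let $A$ be the set of vertices outside $D$ with a neighbor in $D$, and let $C$ be the rest. By the Gallai--Edmonds theorem~\cite[Theorem~3.2.1]{lp}, each component $Q$ of $H[D]$ is \emph{factor-critical}, meaning that $Q-v$ has a perfect matching for every $v\in Q$. Furthermore,
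\begin{equation}\label{e:ge}
\mu(H)=|A|+\frac{|C|}{2}+\sum_Q\frac{|Q|-1}{2}.
\end{equation}
We call a component of $H[D]$ with more than one vertex a \emph{blossom}. For a matching $N$, let $k_Q(N)$ be the number of vertices of $Q$ that $N$ does not match inside $Q$. This number is odd.

\begin{lemma}\label{l:count}
Let $H^+$ be obtained from $H$ by adding zero or more vertices, all of whose neighbors lie in $A$. Every matching $N$ of $H^+$ satisfies
\[
|N|+\sum_Q\frac{k_Q(N)-1}{2}\le\mu(H).
\]
If $|N|=\mu(H)$, then $N$ covers $A\cup C$ and $k_Q(N)=1$ for every component $Q$ of $H[D]$.
\end{lemma}

\begin{proof}
Every edge of $H^+$ meets $A$, lies inside $C$, or lies inside some $Q$. The matching $N$ has at most $|A|$ edges of the first kind, at most $|C|/2$ of the second, and exactly $(|Q|-k_Q(N))/2$ inside $Q$. Compare with~\eqref{e:ge}. If $|N|=\mu(H)$, all these bounds are tight and each $k_Q(N)$ is $1$.
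\end{proof}

Agent $i$ is below her peak in some maximum $b$-matching exactly when $\nu(u,b-\chi_i)=\nu(u,b)$. We split these agents into \emph{rationed} agents $R$ and \emph{blossom} agents $B$:
\begin{align*}
R&=\{i:\ \nu(u,b-\chi_i)=\nu(u,b)=\nu(u,b+\chi_i)\},\\
B&=\{i:\ \nu(u,b-\chi_i)=\nu(u,b)<\nu(u,b+\chi_i)\}.
\end{align*}
Everyone else receives her peak in every maximum $b$-matching. This classification goes back to Lov\'asz's structure theory of degree-constrained subgraphs; see~\cite[Chapter~10]{lp}.

\begin{lemma}\label{l:classes}
\begin{enumerate}
\item[(a)] An agent is in $R$ if and only if each of her copies is a one-vertex component of $H[D]$. She is in $B$ if and only if all her copies lie in one blossom.
\item[(b)] The agents with copies in a given blossom induce a non-bipartite subgraph of $G$. In particular, there are at least three of them.
\item[(c)] Some $x\in\M(P)$ has $x_i=b_i$ for every $i\in B$ whose peak is even.
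\end{enumerate}
\end{lemma}

\begin{proof}
(a) Lowering $b_i$ by one deletes a copy of $i$. This preserves the matching number exactly when the copy is in $D$. Raising $b_i$ by one adds a \emph{twin} of a copy, that is, a new vertex with the same neighbors. This raises the matching number exactly when one of those neighbors is in $D$. Since all copies of $i$ have the same neighbors, (a) follows.

(b) A factor-critical graph with more than one vertex is not bipartite and has no vertex of degree one. So every port in a blossom $Q$ is adjacent to a copy in $Q$. Suppose the agents with copies in $Q$ could be properly two-colored in $G$. Give each copy the color of its agent, and give each port $e_i$ the color opposite to that of $i$. This would properly two-color $Q$, a contradiction.

(c) Consider each component $Q$ of $H[D]$ that is not a single copy. If $Q$ contains a copy of an agent with an odd peak, choose one such copy and match the rest of $Q$ internally. Otherwise, by (a), $Q$ contains an even number of copies, and hence an odd number of ports. One of these ports has its partner outside $Q$, and so in $A$. Match it to its partner, and match the rest of $Q$ internally.

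Distinct ports have distinct partners, so these edges form a matching. It covers all ports in $D$ and all copies of blossom agents with even peaks. Augment it to a maximum matching. That matching also covers $A\cup C$, so it is full, and its allocation is as required.
\end{proof}

\section{Allocation Rules}
\label{s:rules}

Let $\X$ be the set of $x\in\M(P)$ that maximize $x(B)$. Let $\X_B$ and $\X_R$ be its projections onto the coordinates in $B$ and in $R$.

\begin{lemma}\label{l:face}
The sets $\X_B$ and $\X_R$ have the exchange property, and $\X=\X_B\times\X_R$ apart from the constant coordinates outside $B\cup R$. For every $y\in\M(P)$ there is $x\in\X$ with $x_i\ge y_i$ for all $i\in B$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{l:basic} to $x,y\in\X$. The totals on $B$ of the two new vectors add up to $x(B)+y(B)$. So both new vectors lie in $\X$, and $i,j$ are both in $B$ or both in $R$. This gives the exchange property for each projection. Repeated exchanges inside $B$ turn $x_B$ into $y_B$ without changing $x_R$, which gives the product form.

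Given $y\in\M(P)$, choose $x\in\X$ closest to $y$ in the $\ell_1$ norm. If $y_i>x_i$ for some $i\in B$, then $x+\chi_i-\chi_j\in\M(P)$ for some $j$ with $x_j>y_j$. This vector lies in $\X$ and is closer to $y$, a contradiction.
\end{proof}

\subsection*{\underline{Blossom-First Mechanism: Description and Properties}}

The blossom-first mechanism $\varphi$ has three steps.

\medskip\noindent\underline{\textbf{Step 1:}} \emph{Classify the agents.} Find $R$ and $B$ for the reported problem.

\medskip\noindent\underline{\textbf{Step 2:}} \emph{Equalize losses on $B$ and amounts on $R$.} Let $\varphi(P)$ be the unique minimizer over $\conv\X$ of
\[
\sum_{i\in B}(b_i-x_i)^2+\sum_{i\in R}x_i^2 .
\]

\noindent\underline{\textbf{Step 3:}} \emph{Construct the lottery.} Draw a maximum $b$-matching with allocation in $\X$, so that the expected allocation is $\varphi(P)$ and each agent $i$ always receives $\lfloor\varphi_i(P)\rfloor$ or $\lceil\varphi_i(P)\rceil$ units. Such a lottery exists by (F1).

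\medskip
The distribution of each agent's amount does not depend on the names of the agents. The mechanism can be run in polynomial time by standard methods~\cite{fujbook,schrijver}. Step~1 takes $2|V|+1$ maximum $b$-matching computations. Optimizing a linear function over $\X$ is a weighted $b$-matching problem, so the submodular function of $\conv\X$ can be evaluated. Step~2 is then a separable quadratic minimization over a base polytope, and Step~3 is a decomposition into vertices of a base polytope.

\begin{lemma}\label{l:loss}
For every $y\in\conv\M(P)$ and every $k$, the $k$ largest losses $b_i-\varphi_i(P)$, $i\in B$, sum to at most as much as the $k$ largest losses $b_i-y_i$, $i\in B$. Moreover, $b_i-\varphi_i(P)\le1/3$ for every $i\in B$.
\end{lemma}

\begin{proof}
By the last part of Lemma~\ref{l:face}, we may assume $y\in\conv\X$. By the product form, $b_B-\varphi_B(P)$ is the point of least norm in $\conv(b_B-\X_B)$. The set $b_B-\X_B$ has the exchange property, so this point Lorenz dominates $b_B-y_B$ by (F2). The two vectors have the same sum, which proves the first claim.

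Now let $M$ represent some $x\in\X$. If $M$ misses a vertex of a blossom, it matches the rest of that blossom internally (Lemma~\ref{l:count}). In each such blossom, choose one of its agents uniformly at random and rematch the blossom so that one of her copies is missed. The resulting allocation is still in $\X$. By Lemma~\ref{l:classes}(b), every blossom agent has expected loss at most $1/3$. Apply the first claim with $k=1$.
\end{proof}

\noindent\textbf{Example:} Return to the agents $a,c,d,h$ of the introduction, with peaks $(2,1,1,1)$. With unlimited capacities all four are blossom agents, and $\varphi$ gives each a loss of $1/4$. With unit capacities, $B=\{a,c,d\}$ and $R=\{h\}$, and $\varphi$ gives $(2,1,1,0)$. Theorem~\ref{t:main} shows that every gain is $1/4$ in the first case and zero in the second. Under the Lorenz dominant rule, $a$ gains a whole unit in both cases.

\section{Strategic Issues}
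\label{s:strategic}

\subsection*{\underline{Deviations by Blossom Agents}}

The triangle argument of~\cite{cs20} applies to every blossom agent.

\begin{lemma}\label{l:lower}
Let $\psi$ be efficient and let $i\in B$. If $i$ reports any peak above $b_i$, she receives more than $b_i$ units with certainty. Hence $g_i(\psi,P)=b_i-\psi_i(P)$, and if this is positive then $\psi$ is not peak strategyproof at $P$.
\end{lemma}

\begin{proof}
After the misreport, the maximum size exceeds $\nu(P)$. An outcome giving $i$ at most $b_i$ units is feasible in $P$, and so cannot have that size.
\end{proof}

\subsection*{\underline{Deviations by Rationed Agents}}

The next lemma is the main step. It says that if rationed agents obtain more in total by deviating, then at least one unit can be handed back, and that unit was not won by a change of priorities in their favor. Primes mark objects that belong to $P'$.

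\begin{lemma}\label{l:dev}
Let $P'$ be a deviation from $P$ by $S\subseteq R$. Let $x\in\M(P)$ and $x'\in\M(P')$ satisfy $x'(S)>x(S)$. Then there are agents $s\in S$ and $j\notin S$ with $x'_j<x_j$ such that
\begin{enumerate}
\item[(i)] $s\in R'$, and either $j\in R$ or $j\in B\cap B'$;
\item[(ii)] $x'-\chi_s+\chi_j\in\M(P')$ and $x+\chi_s-\chi_j\in\M(u,b+\chi_s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H$ be the expansion of $P$. Let $Z$ be the set of copies of members of $S$, and let $U$ be the set of all other vertices of $H$. For each pair of agents, mark as many of their unit links as $u'$ allows. Form $H'$ from $H[U]$ by adding a set $Z'$ of \emph{new} vertices, disjoint from $Z$. It consists of $b'_s$ copies of each $s\in S$, joined to the ports $e_s$ of marked links only. Every unmarked link has an end in $S$ and is therefore dead in $H'$. Thus $H'$ is an expansion of $P'$.

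By Lemma~\ref{l:classes}(a), the vertices of $Z$ are one-vertex components of $H[D]$. So all neighbors of $Z$, and hence of $Z'$, lie in $A$. Lemma~\ref{l:count} therefore applies to $H^+=H\cup H'$, and it still applies if we add twins of vertices of $Z'$.

Let $M$ represent $x$ in $H$ and let $M'$ represent $x'$ in $H'$. Consider the path components of $M\triangle M'$. Their interior vertices lie in $U$. Exactly $x(S)$ of their ends lie in $Z$, and exactly $x'(S)$ lie in $Z'$.

No path has $M'$-edges at both ends, since it would augment $M$ in $H^+$. A path with $M$-edges at both ends has an end in $Z$, since otherwise it would augment $M'$ in $H'$. Let $n_1$ and $n_2$ be the numbers of such paths with exactly one end and with two ends in $Z$. Then
\begin{equation}\label{e:size}
|M|-|M'|=n_1+n_2 .
\end{equation}
A path that starts in $Z'$ ends with an $M$-edge, either in $Z$ or in $U$. Call it a \emph{transfer path} if it ends in $U$, and let $p$ be the number of transfer paths. A path from $Z'$ to $Z$ contributes equally to $x'(S)$ and $x(S)$. Hence
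\begin{equation}\label{e:many}
p-n_1-2n_2\ \ge\ x'(S)-x(S)\ >\ 0 .
\end{equation}

A transfer path starts at a new copy $z$ of some $s\in S$, its \emph{taker}. It ends at a vertex $w$ covered by $M$ but not by $M'$. This is a copy of an agent $j\notin S$ with $x'_j<x_j$, its \emph{giver}. Switching $M'$ along the path gives a full maximum matching of $H'$ that misses $z$. Switching $M$ along it gives a full matching of size $\mu(H)$ that misses $w$ and lies in the expansion of $(u,b+\chi_s)$, with $z$ as the extra copy. Since $s\in R$, we have $\nu(u,b+\chi_s)=\nu(P)$. So every transfer path satisfies (ii). Also $z\in D'$, and $w\in D$ by Lemma~\ref{l:count}. Thus $s\in R'\cup B'$ and $j\in R\cup B$.

By~\eqref{e:many}, the following two claims leave a transfer path that also satisfies (i).

\medskip\noindent\emph{Claim 1. At most $n_1+n_2$ transfer paths have their giver in $B\setminus B'$.}

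Such a path ends at a vertex $w$ in a blossom $Q$ of $H$, and $Q\subseteq U$. Switching $M$ along all transfer paths gives a matching of size $\mu(H)$ that misses all their ends in $U$. By Lemma~\ref{l:count}, these ends lie in distinct components of $H[D]$.

Suppose $k_Q(M')=1$. Then $M'$ misses $w$ and matches $Q-w$ internally. The graph $Q$ is factor-critical and is a subgraph of $H'$, so each of its vertices is missed by some maximum matching of $H'$. Thus $Q$ lies within a blossom of $H'$, and the giver is in $B'$, contrary to assumption. Hence $k_Q(M')\ge3$ for each of these blossoms. Lemma~\ref{l:count} with $N=M'$ bounds their number by $|M|-|M'|$, and~\eqref{e:size} proves the claim.

\medskip\noindent\emph{Claim 2. At most $n_2$ transfer paths have their taker in $B'$.}

Let $q$ be the number of such paths. From each of the $n_1$ paths counted above, remove the edge at its end in $Z$. What remains is an even alternating path in $H[U]$ that starts at a vertex missed by $M'$. Switch $M'$ along these shortened paths and along all transfer paths. The result is a maximum matching $N$ of $H'$. It misses the start of every transfer path and both ends of each removed edge.

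By Lemma~\ref{l:count} applied to $H'$, if $N$ misses a vertex of a blossom of $H'$, then it matches the rest of that blossom internally. So our $q$ paths start in distinct blossoms of $H'$, and none of these blossoms meets a removed edge.

In each such blossom $Q'$, let $z$ be the missed vertex and let $v$ be a neighbor of $z$ in $Q'$. Add a twin $\tilde z$ of $z$. Replace the edges of $N$ inside $Q'$ by a perfect matching of $Q'-v$ together with the edge $v\tilde z$. This adds one edge for each blossom. Finally, add the $n_1$ removed edges. We obtain a matching of size $|M'|+q+n_1$ in $H^+$ enlarged by the twins. Lemma~\ref{l:count} bounds its size by $|M|$, so $q\le n_2$ by~\eqref{e:size}.
\end{proof}

\begin{lemma}\label{l:rationed}
Let $P'$ be a deviation by $S\subseteq R$, where $\varphi_s(P)<b_s$ for all $s\in S$. Then $\varphi_s(P')\le\varphi_s(P)$ for some $s\in S$.
\end{lemma}

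\begin{proof}
Write $y=\varphi(P)$ and $y'=\varphi(P')$, and suppose $y'_s>y_s$ for all $s\in S$. Add to $S$ every other agent $i\in R$ with $y'_i>y_i$. Such an agent has $y_i<y'_i\le b_i$, so the hypotheses still hold.

Since $y'(S)>y(S)$, there are allocations $x\in\X$ and $x'\in\X'$, of positive probability in the respective lotteries, with $x'(S)>x(S)$. Take $s$ and $j$ from Lemma~\ref{l:dev}. If $j$ were in $B'$, then $x'-\chi_s+\chi_j$ would have a larger total on $B'$ than $x'$, because $s\in R'$. So $j\notin B'$. It follows that $j\in R$, and also that $j\in R'$, since $x'_j<x_j\le b'_j$.

Thus $x'-\chi_s+\chi_j\in\X'$, and $y'+\varepsilon(\chi_j-\chi_s)\in\conv\X'$ for small $\varepsilon>0$. The optimality of $y'$ in Step~2 gives $y'_j\ge y'_s$.

Both $\M(P)$ and the vector $x+\chi_s-\chi_j$ lie in $\M(u,b+\chi_s)$. So for small $\varepsilon>0$, the point $y+\varepsilon(\chi_s-\chi_j)$ lies in $\conv\M(u,b+\chi_s)$. It is at most $b$ because $y_s<b_s$, so by (F1) it lies in $\conv\M(P)$. Its total on $B$ equals $y(B)$, so it lies in $\conv\X$. The optimality of $y$ gives $y_s\ge y_j$.

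Hence $y'_j\ge y'_s>y_s\ge y_j$. As $j\in R$, this puts $j$ in $S$, a contradiction.
\end{proof}

\subsection*{\underline{Minimal Manipulability and Lorenz Dominance}}

\begin{theorem}\label{t:main}
The blossom-first mechanism $\varphi$ is efficient. For every problem $P$ and every efficient mechanism $\psi$, the following hold.
\begin{enumerate}
\item[(a)] For every $k$, the sum of the $k$ largest gains at $P$ is no greater under $\varphi$ than under $\psi$. Every gain under $\varphi$ is at most $1/3$.
\item[(b)] Under $\varphi$, every coalition with a profitable deviation from $P$ contains an agent with $g_i(\varphi,P)>0$. If $\psi$ is peak strategyproof at $P$, then $\varphi$ is weakly group strategyproof at $P$.
\item[(c)] If $\psi$ is peak strategyproof at $P$, or if it attains equality in (a) for every $k$, then $\varphi(P)$ Lorenz dominates $\psi(P)$.
\end{enumerate}
\end{theorem}

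\begin{proof}
(a) An agent who receives her peak has gain zero. So does any other agent in $R$, by Lemma~\ref{l:rationed} applied to her alone. Thus the gains under $\varphi$ vanish outside $B$. On $B$, gains equal losses under both mechanisms (Lemma~\ref{l:lower}). Now apply Lemma~\ref{l:loss} with $y=\psi(P)$.

(b) Suppose $S$ has a profitable deviation $P'$ and all its members have gain zero. No member receives her peak with certainty at $P$, since she could not then improve. So $\varphi_s(P)<b_s$ for all $s\in S$, and $S\subseteq R$ by Lemma~\ref{l:lower}. Lemma~\ref{l:rationed} gives a member $s$ with $\varphi_s(P')\le\varphi_s(P)$. By Step~3, each of her two lotteries is supported on the floor and ceiling of its mean. So the truthful one first-order stochastically dominates the other, and both are supported in $[0,b_s]$. Her utility increases on this interval, so she does not profit. This is a contradiction.

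If $\psi$ is peak strategyproof at $P$, then $\psi_B(P)=b_B$ by Lemma~\ref{l:lower}. Hence $\varphi_B(P)=b_B$, all gains under $\varphi$ vanish, and there is no profitable deviation.

(c) We first show that $\psi_B(P)=\varphi_B(P)$. We have just seen this when $\psi$ is peak strategyproof at $P$. In the other case the two vectors of gains are rearrangements of each other. By Lemma~\ref{l:lower}, for $r=1,2$,
\[
\sum_{i\in B}(b_i-\psi_i(P))^r\le\sum_{i\in V}g_i(\psi,P)^r=\sum_{i\in B}(b_i-\varphi_i(P))^r .
\]
The case $r=1$ puts $\psi(P)$ in $\conv\X$. The case $r=2$ then gives $\psi_B(P)=\varphi_B(P)$, because the point of least norm is unique.

So in either case $\psi(P)\in\conv\X$, and the two allocations agree outside $R$. By Lemma~\ref{l:face} and (F2), $\varphi_R(P)$ Lorenz dominates $\psi_R(P)$. Appending the same entries to both vectors preserves Lorenz dominance.
\end{proof}

The constant $1/3$ is best possible. In the triangle with unit peaks, the three gains sum to $1$ under every efficient mechanism. The proof also identifies the problems at which the impossibility of~\cite{cs20} can be avoided: some efficient mechanism is peak strategyproof at $P$ if and only if some maximum $b$-matching gives every blossom agent her peak.

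\subsection*{\underline{Deterministic Mechanisms}}

Number the agents $1,\dots,n$ and put $\varepsilon_i=i/(n+1)$. The \emph{deterministic blossom-first mechanism} selects an allocation $x\in\X$ that minimizes $\sum_i(x_i^2+\varepsilon_ix_i)$. This is an egalitarian choice with ties broken by priority, as in~\cite{bef}.

\begin{theorem}\label{t:det}
At every problem, the deterministic blossom-first mechanism minimizes, among deterministic efficient mechanisms, the number of agents who have a profitable individual deviation. These agents are the blossom agents below their peaks, and every coalition with a profitable deviation contains one of them.
\end{theorem}

\begin{proof}
Let $x$ be selected at $P$, and let $x'$ be selected after a profitable deviation by $S$. Then $x_s<b_s$ and $x'_s>x_s$ for all $s\in S$. Suppose $S$ contains no blossom agent, so that $S\subseteq R$. Take $s,j$ from Lemma~\ref{l:dev}. As in the proof of Lemma~\ref{l:rationed}, both lie in $R\cap R'$. Hence $x'-\chi_s+\chi_j\in\X'$ and, since $x_s<b_s$, also $x+\chi_s-\chi_j\in\X$. We obtain
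\[
2x_s+1+\varepsilon_s\ \ge\ 2x_j-1+\varepsilon_j\ \ge\ 2x'_j+1+\varepsilon_j\ \ge\ 2x'_s-1+\varepsilon_s\ \ge\ 2x_s+1+\varepsilon_s .
\]
The first and third inequalities come from the optimality of $x$ and $x'$. The others come from $x'_j<x_j$ and $x'_s>x_s$. Equality throughout is impossible, as $\varepsilon_s-\varepsilon_j$ is not an integer. So $S$ contains a blossom agent below her peak.

By Lemma~\ref{l:lower}, such an agent has a profitable deviation under any efficient mechanism. By Lemmas~\ref{l:count} and~\ref{l:classes}(a), a blossom agent is at most one unit below her peak in any $y\in\M(P)$. So exactly $b(B)-y(B)$ blossom agents are below their peaks in $y$, and this number is least when $y\in\X$.
\end{proof}

\subsection*{\underline{Peak Strategyproofness}}

\begin{theorem}\label{t:even}
\begin{enumerate}
\item[(a)] Suppose that all peaks in $P$ are even, or that $G$ is bipartite. Then both blossom-first mechanisms are weakly group strategyproof at $P$, and $\varphi(P)$ Lorenz dominates the expected allocation of every efficient mechanism that is peak strategyproof at $P$.
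\item[(b)] Suppose true and reported peaks are restricted to an infinite set $K$ of positive integers. There is an efficient mechanism that is peak strategyproof at all such problems, on all networks, if and only if $K$ contains only even numbers.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If all peaks are even, then $\X_B=\{b_B\}$ by Lemma~\ref{l:classes}(c). If $G$ is bipartite, then $B$ is empty by Lemma~\ref{l:classes}(b). In either case no blossom agent is below her peak, and all gains under $\varphi$ vanish. Apply Theorems~\ref{t:main} and~\ref{t:det}.

(b) Part (a) gives sufficiency. If $k\in K$ is odd, take a triangle with unlimited capacities and all peaks equal to $k$. The maximum size is $(3k-1)/2$, so someone is below her peak. Raising any one peak by one raises the maximum size to $(3k+1)/2$. By symmetry, all three agents are in $B$. An agent whose expected amount is below $k$ profits by reporting any larger member of $K$, by Lemma~\ref{l:lower}.
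\end{proof}

In part (a) the deviators may report odd peaks. When $G$ is bipartite, $\varphi(P)$ is the Lorenz dominant efficient allocation, as in~\cite{bims}.

The even case is not a disguised form of the divisible model, because odd capacities still create blossoms. In our four-agent example with unit capacities, attach a new leaf to each of $c,d,h$ by a unit link, and set all seven peaks to $2$. The maximum size is $5$ when $b_a$ is $1$ or $2$, and it is $6$ when $b_a=3$. So $a$ is a blossom agent.

\subsection*{\underline{Link Strategyproofness}}

When peaks are public, we can also accommodate unit peaks.

\begin{theorem}\label{t:link}
Fix a vector $b$ in which every peak is either $1$ or even. There is a deterministic efficient mechanism that is link strategyproof at $(u,b)$ for all capacities $u$.
\end{theorem}

\begin{proof}
Order the agents so that those with even peaks come first. Call $x\in\M(P)$ \emph{allowed} if it gives every blossom agent with an even peak her peak. Allowed allocations exist by Lemma~\ref{l:classes}(c). Select the lexicographically largest one. Suppose that agent $s$ lowers the capacities of some of her links, changing the selection from $x$ to $x'$, and that $x'_s>x_s$. In particular, $x_s<b_s$.

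First let $b_s$ be even. Then $s\in R$, since $x$ is allowed. Take $j$ from Lemma~\ref{l:dev} with $S=\{s\}$, so that $x+\chi_s-\chi_j\in\M(P)$. If $b_j=1$, this allocation is allowed and lexicographically larger than $x$, which is impossible. So $b_j$ is even. Since $x'_j<b_j$ and $x'$ is allowed, $j\notin B'$, and hence $j\in R$. Then $x+\chi_s-\chi_j$ is allowed in $P$, so $j$ precedes $s$. But $s\in R'$, so $x'-\chi_s+\chi_j$ is allowed in $P'$, and $s$ precedes $j$. This is a contradiction.

Now let $b_s=1$. Then $x_s=0$, so $x$ is still feasible after the deviation, and $x\in\M(P')\subseteq\M(P)$. Lemma~\ref{l:basic} gives $j\ne s$ such that $x'-\chi_s+\chi_j$ and $x+\chi_s-\chi_j$ both lie in $\M(P')$. The first is allowed in $P'$, so $s$ precedes $j$, and therefore $b_j=1$. Then the second is allowed in $P$ and is lexicographically larger than $x$, a contradiction.
\end{proof}

\noindent\textbf{Invented links:} If agents could invent links and discard the resulting units at no cost, efficiency and strategyproofness would conflict even for peaks equal to $2$. Take a triangle $t_1,t_2,t_3$ with a leaf $z_k$ attached to each $t_k$. Let all capacities be $1$ and all peaks be $2$. Suppose that $t_{k+1}$ would accept a link to $z_k$ that is worthless to $z_k$, with indices taken modulo $3$.

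An outcome with $p$ exchanges involving leaves and $q$ inside the triangle has $p+2q\le6$. So the true maximum size is $4$. If $t_k$ hides her leaf, the maximum requires $p=q=2$, and she receives two units. If $z_k$ declares the extra link, the maximum requires $p=4$, and she receives her useful unit. A strategyproof efficient mechanism would therefore have to hand out nine units at the true problem, where only eight are available.

\section{Conclusion}

In this model, the manipulation that efficiency forces is exactly the shortfall of the blossom agents. Serving them first makes that shortfall as small as possible and creates no new opportunity for anyone else, alone or in a coalition of agents with zero gain. With even peaks the shortfall disappears in every network.

We have not settled the case of public peaks when some are odd and greater than one. Theorem~\ref{t:main} bounds the gain from hiding links by $1/3$ there, but Lemma~\ref{l:lower} no longer supplies a matching lower bound. Whether an efficient, exactly link strategyproof mechanism exists for all public peaks remains open.

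\end{document}
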